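# Finding a Good Causal Generator from the Energy Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A Metropolis procedure is fast when its candidates come from a generator whose ratio to the Gibbs distribution is bounded. For local causal generators, it is shown to be enough that such a generator exists.

Suppose a distribution on $N$ pixels lies within a factor $R$, above and below, of an unknown generator that draws the pixels in a known order. Each pixel is drawn from a table indexed by a known window of at most $k$ earlier pixels. Each pixel lies in at most $k$ windows, and the conditional densities lie in $[\alpha,1/\alpha]$. Then a generator can be learned from energy evaluations alone, after which a sample with error $\varepsilon$ costs $O(R\log(1/\varepsilon))$ evaluations. The learning time is polynomial in $N$, the table size, $1/\varepsilon$ and $(eR)^C$, where $C$ depends only on $k$ and $\alpha$.

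No training data and no mixing assumption are used. The class contains distributions for which pixelwise relaxation at fixed temperature needs $e^{c\sqrt N}$ steps. Real-valued pixels are covered when the conditional densities are Lipschitz. Exponentially many evaluations become necessary if the generator may have one hidden bit, or if the two-sided bound is replaced by a one-sided bound or by closeness in relative entropy.

## 1 Introduction

A stochastic relaxation procedure that builds its own generator will be analyzed. It will be shown to run in polynomial time whenever a uniformly accurate generator exists in a class of local causal models with conditional densities bounded above and below. Lower bounds will show that the accuracy hypothesis and the absence of hidden variables both matter.

Bilbro [5] studied image restoration with candidates drawn from an arbitrary positive generator $\gamma$ and corrected by the rule of Hastings [14]. His Theorem 4 gives a characteristic time of at most $1/(1-2\bar\delta)$ when $|\gamma/\pi-1|\le\bar\delta<1/2$ everywhere, where $\pi$ is the Gibbs distribution. He noted that Tree Annealing [6], which learns its generator while it runs, does not extend to the dimension of an image. His report ends by leaving open how a good enough generator can be found. The difficulty is circular: fitting a generator requires samples of $\pi$, and obtaining samples requires the generator.

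Previous approaches include training an autoregressive network or a flow against the energy [26][2], and retraining it on its own corrected output as the temperature falls [21]. Ergodicity of such adaptive samplers has been studied [8], and the Curie–Weiss model has been analyzed in detail [11]. They can also fail on hard instances [9]. Existing polynomial guarantees start from more than the existence of a generator:

- Learning a Bayesian network starts from samples [10]. See [24] for limits on learning to sample.
- The method of Sinclair and Jerrum [25] starts from an available approximation to the conditional partition functions.
- Results that tolerate a bounded perturbation of the energy start from a rapidly mixing or log-concave model [16][3].

To my knowledge, no earlier result gives a polynomial guarantee from the hypothesis used here.

The procedure below frees the pixels one at a time, from last to first. At each stage it samples with the current generator and then refits every table. Backward fitting is familiar from policy search [4] and controlled particle methods [15], and alternating learning with self-reduction goes back to [18]. The obstacle is the growth of error. Fitting controls an average, the next stage needs a tail bound, and converting one into the other can cost a power of the dimension [12]. Here that cost would appear in an exponent. Theorem 1 shows that for local causal generators the conversion costs only a constant. The error therefore returns to the same level after each of the $N$ stages.

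The result has limits. The order of the pixels must be known, and the exponent $C$ is very large. The existence of a good causal generator is a hypothesis. It is not claimed for the posterior of the eight-neighbor prior in [5].

## 2 Development of the general theory

Let pixel $j$ take values in a standard probability space $(X_j,\lambda_j)$, divided into at most $q$ *cells* of positive mass. All densities are relative to $\lambda=\prod_j\lambda_j$. The target density is $\pi=w/Z$, where $w>0$ can be evaluated and $Z$ is unknown. Thus $-\log w$ is the energy.

The cell masses are known. The following operations have unit cost: evaluating $w$, finding the cell of a value, drawing from $\lambda_j$ within a cell, and elementary operations on real numbers.

Fix $k\ge1$ and $0<\alpha\le1/2$. Each pixel has a *window* $A_j\subset\{1,\dots,j-1\}$ with $|A_j|\le k$, and each pixel belongs to at most $k$ windows. A *table* is a function $\theta_j(x_j|x_{A_j})$ that depends only on the cells of its arguments and obeys

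$$\alpha\le\theta_j\le1/\alpha,\qquad\int\theta_j(a|x_{A_j})\,\lambda_j(da)=1.\tag{1}$$

A table has at most $Q=q^{k+1}$ entries. A *causal generator* is a product of tables. Write

$$\gamma_{\theta,i}=\prod_{j\ge i}\theta_j,\qquad\gamma_\theta=\gamma_{\theta,1}.$$

The density $\gamma_{\theta,i}$ draws the pixels before $i$ from $\lambda$ and the rest from the tables. On a raster these are Markov mesh models [1].

The hypothesis on the target is that, for some unknown tables $\phi$ and a known $R\ge1$,

$$R^{-1}\le\frac{\pi(x)}{\gamma_\phi(x)}\le R\qquad\text{for all }x.\tag{2}$$

For such a generator, Bilbro's condition implies Equation 2 with $R=2$. The ratio in Equation 2 is otherwise arbitrary. It need not be local or continuous.

Let $\pi_i$ be the density obtained by drawing $x_{<i}$ from $\lambda$ and then $x_{\ge i}$ from $\pi(\cdot|x_{<i})$. Integrating Equation 2 over $x_{\ge i}$ and dividing gives

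$$R^{-2}\le\frac{\pi_i}{\gamma_{\phi,i}}\le R^2.\tag{3}$$

The distance of tables $\theta$ from $\phi$ will be measured by

$$\eta_j(x_{A_j})=1-\int\sqrt{\phi_j\theta_j}\,d\lambda_j\in[0,1],\qquad D_i(\theta)=\sum_{j\ge i}\int\eta_j\,d\lambda.$$

### 2.1 Rigidity of causal generators

The first result says that two causal generators with appreciable overlap have a ratio with bounded second moment. For product measures, this is a quantitative form of the dichotomy of Kakutani [19]. No decay of correlations is assumed here.

**Theorem 1:** Let $c_1=\alpha^k/k^2$ and $c_2=4(2\alpha^{-3k-2})^k$. For any tables $\phi,\theta$ and any $i$,

$$\int\sqrt{\gamma_{\phi,i}\gamma_{\theta,i}}\,d\lambda\le e^{-c_1D_i(\theta)},\tag{4}$$

$$\int\frac{\gamma_{\phi,i}^2}{\gamma_{\theta,i}}\,d\lambda\le e^{c_2D_i(\theta)}.\tag{5}$$

**Proof:** For Equation 4, set $\psi_j=\sqrt{\phi_j\theta_j}/(1-\eta_j)$ for $j\ge i$, and $\psi_j=1$ for $j<i$. These are conditional densities, and $\psi_j\ge\alpha$. With $\psi=\prod_j\psi_j$, the integral equals

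$$E_\psi\prod_{j\ge i}(1-\eta_j).$$

Each window meets at most $k(k-1)$ others. The indices $j\ge i$ can therefore be split into $k^2$ classes, each having pairwise disjoint windows. Some class $I$ carries at least $D_i(\theta)/k^2$ of the sum that defines $D_i(\theta)$.

Generate $x$ from $\psi$ as follows. Draw $\xi$ from $\lambda$, and mark each pixel independently with probability $\alpha$. Going through the pixels in order, set $x_l=\xi_l$ if $l$ is marked. Otherwise draw $x_l$ from the density $(\psi_l-\alpha)/(1-\alpha)$.

Let $F_j$ indicate that every pixel of $A_j$ is marked. Then

$$\prod_{j\ge i}\bigl(1-\eta_j(x_{A_j})\bigr)\le\prod_{j\in I}\bigl(1-F_j\,\eta_j(\xi_{A_j})\bigr).$$

The factors on the right are independent, with means at most $1-\alpha^k\int\eta_j\,d\lambda$. Equation 4 follows.

For Equation 5, put

$$\chi_j(x_{A_j})=\int\frac{\phi_j^2}{\theta_j}\,d\lambda_j-1=\int\frac{(\phi_j-\theta_j)^2}{\theta_j}\,d\lambda_j.$$

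Equation 1 gives $\chi_j\le\alpha^{-2}$. It also gives $(\phi_j-\theta_j)^2\le4\alpha^{-1}(\sqrt{\phi_j}-\sqrt{\theta_j})^2$, so that $\chi_j\le8\alpha^{-2}\eta_j$.

Now take $\psi_j=\phi_j^2/(\theta_j(1+\chi_j))$ for $j\ge i$, and $\psi_j=1$ for $j<i$. These are conditional densities bounded by $\alpha^{-3}$, and

$$\int\frac{\gamma_{\phi,i}^2}{\gamma_{\theta,i}}\,d\lambda=E_\psi\prod_{j\ge i}(1+\chi_j).\tag{6}$$

The marginal density of $\psi$ on any set $S$ of pixels is at most $\alpha^{-3|S|}$. To see this, bound the factors indexed by $S$ and integrate out the other pixels in decreasing order.

Expand the product in Equation 6. A term with $r$ factors $\chi_j$ is nonnegative and involves at most $kr$ pixels. Applying the marginal bound to each term and summing again shows that Equation 6 is at most

$$\int\prod_{j\ge i}(1+y_j)\,d\lambda,\qquad y_j=\alpha^{-3k}\chi_j.$$

With $Y=\alpha^{-3k-2}$, we have $y_j\le Y$ and $y_j\le8Y\eta_j$.

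Finner's inequality [13] states that nonnegative functions of independent variables obey $E\prod_jf_j\le\prod_j(Ef_j^k)^{1/k}$, provided each variable enters at most $k$ of the functions. Apply it to $f_j=1+y_j$. Since $(1+y)^k\le1+k(2Y)^{k-1}y$ for $0\le y\le Y$, the last integral is at most

$$\exp\Bigl((2Y)^{k-1}\sum_{j\ge i}\int y_j\,d\lambda\Bigr)\le\exp\bigl(4(2Y)^kD_i(\theta)\bigr).$$

This is Equation 5. □

### 2.2 Finite time behavior

For a target density $p$ and a positive generator $G$, put $\rho=p/G$. The *corrected chain* starts from a draw from $G$. At each step it draws an independent candidate $y$ from $G$ and moves from $x$ to $y$ with probability $\min(1,\rho(y)/\rho(x))$. No normalizing constant is needed.

The following is a truncated form of the usual bound for this chain [22]. Distances between distributions are in total variation.

**Theorem 2:** Let $t\ge2$, $0<\varepsilon<1$ and $\ell=\log(2/\varepsilon)$. After $m=\lceil2t\ell\rceil$ steps, the corrected chain is within

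$$\varepsilon/2+(2+2\ell)\,p\{\rho>t\}\tag{7}$$

of $p$. In particular it is within $\varepsilon$ if $p\{\rho>t\}\le\kappa(\varepsilon):=\varepsilon/(4+4\ell)$.

**Proof:** Let $a=p\{\rho>t\}$. The claim is trivial unless $a\le1/2$.

Put $\rho_t=\min(\rho,t)$, $z=\int\rho_tG\,d\lambda\ge1-a$ and $p_t=\rho_tG/z$. Since $p\ge zp_t$, the distance from $p_t$ to $p$ is at most $a$.

The corrected chain for $p_t$ has a transition kernel bounded below by $G\rho_t/t\ge p_t/(2t)$. After $m$ steps it is therefore within $e^{-m/2t}\le\varepsilon/2$ of $p_t$.

Run the chains for $p$ and $p_t$ with the same random numbers. They agree unless one of the $m+1$ draws from $G$ has $\rho>t$. That event has probability at most $(m+1)a/t\le(2\ell+1)a$. Adding the three errors gives Equation 7. □

Set

$$C=4+3c_2/c_1,\qquad M=(eR)^C.$$

Define $\mathrm{Draw}(i,\theta,\varepsilon)$ as follows. Draw $x_{<i}$ from $\lambda$ and hold it fixed. Run the corrected chain on $x_{\ge i}$, with generator $\gamma_{\theta,i}$ and target proportional to $w$. Use the number of steps in Theorem 2 for $t=M/\kappa(\varepsilon)$, which is $O(M\varepsilon^{-1}\log^2(2/\varepsilon))$.

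Suppose that

$$\int\frac{\pi_i^2}{\gamma_{\theta,i}}\,d\lambda\le M.\tag{8}$$

Markov's inequality then gives $\pi_i\{\pi_i/\gamma_{\theta,i}>t\}\le\kappa(\varepsilon)$. Averaging Equation 7 over $x_{<i}$ shows that the output of Draw is within $\varepsilon$ of $\pi_i$.

The algorithm takes an accuracy $\varepsilon$ and a failure probability $\delta$, both in $(0,1/2)$. Its sample sizes are given by

$$\zeta=\frac1{16N\log(1/\alpha)},\qquad n=\Bigl\lceil\zeta^{-2}\Bigl(Q+2\log\frac{4N^2}\delta\Bigr)\Bigr\rceil,$$

$$n_1=\Bigl\lceil\frac{C_0}{\kappa(\varepsilon)}\Bigl(NQ\log\frac2{\kappa(\varepsilon)}+\log\frac4\delta\Bigr)\Bigr\rceil,$$

where $C_0$ is a sufficiently large absolute constant.

**Algorithm B**

1. For $i=N,N-1,\dots,1$:
   - (a) Set $\theta_i\equiv1$.
   - (b) Obtain $n$ independent images from $\mathrm{Draw}(i,\theta,\zeta)$.
   - (c) For every $j\ge i$, replace $\theta_j$ by a table that maximizes the average of $\log\theta_j$ over these images, to within $1/(2N)$.
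2. Let $\hat Z$ be the average of $w/\gamma_\theta$ over $\lceil4M/(\delta\varepsilon^2)\rceil$ independent draws from $\gamma_\theta$.
3. Obtain $n_1$ independent images $x^1,\dots,x^{n_1}$ from $\mathrm{Draw}(1,\theta,\delta/(4n_1))$.
4. Choose tables $\hat\theta$ that minimize $\max_s\log\bigl(w(x^s)/\gamma_{\hat\theta}(x^s)\bigr)$, to within $\log2$.
5. Report $\hat\gamma=\gamma_{\hat\theta}$ and $\hat Z$.

**Theorem 3:** Assume Equation 2, with the order, the windows and the cells known. Algorithm B runs in time bounded by a fixed polynomial in $N$, $Q$, $(eR)^C$, $1/\varepsilon$ and $1/\delta$. With probability at least $1-\delta$,

$$\pi\{\pi>2R\hat\gamma\}\le\kappa(\varepsilon)\qquad\text{and}\qquad|\hat Z/Z-1|\le\varepsilon.\tag{9}$$

On that event, the corrected chain with generator $\hat\gamma$ is within $\varepsilon$ of $\pi$ after $\lceil4R\log(2/\varepsilon)\rceil$ steps.

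**Proof:** Let $K=2\log(eR)/c_1$. It will be shown that each stage ends with

$$D_i(\theta)\le K,\tag{10}$$

except with small probability. The induction starts from $D_{N+1}=0$.

*The old tables suffice to sample the new stage.* Suppose $D_{i+1}(\theta)\le K$. After step 1(a),

$$D_i(\theta)\le K+1\le3\log(eR)/c_1.$$

Equations 3 and 5 give

$$\int\frac{\pi_i^2}{\gamma_{\theta,i}}\,d\lambda\le R^4e^{c_2(K+1)}\le M.$$

Thus Equation 8 holds. Conditionally on the earlier stages, the images in step 1(b) are independent, with a common law within $\zeta$ of $\pi_i$.

*The fit is accurate on average.* Fix $j\ge i$. Let $p_j$ be the law under $\pi_i$ of the cells of $(x_j,x_{A_j})$, and let $\hat p_j$ be the empirical law.

The mean of $\hat p_j$ is within $2\zeta$ of $p_j$ in $\ell^1$. The expected $\ell^1$ deviation of $\hat p_j$ from its mean is at most $\sqrt{Q/n}\le\zeta$. Changing one image changes that deviation by at most $2/n$. The bounded differences inequality therefore gives

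$$\|\hat p_j-p_j\|_1\le4\zeta,$$

except with probability $e^{-n\zeta^2/2}\le\delta/(4N^2)$.

Suppose this holds for every $j\ge i$. Each $\phi_j$ is a competitor in step 1(c), and the logarithm of any table is bounded in absolute value by $\log(1/\alpha)$. Hence the new tables obey

$$E_{\pi_i}\bigl[\log\phi_j-\log\theta_j\bigr]\le8\zeta\log(1/\alpha)+\frac1{2N}=\frac1N.$$

Write $H$ for relative entropy. Summing over $j$ and using Equation 3 gives

$$H(\pi_i|\gamma_{\theta,i})\le H(\pi_i|\gamma_{\phi,i})+1\le2\log R+1.\tag{11}$$

*Rigidity restores the induction hypothesis.* By Equation 3, Jensen's inequality and Equation 11,

$$\int\sqrt{\gamma_{\phi,i}\gamma_{\theta,i}}\,d\lambda\ge\frac1R\int\sqrt{\pi_i\gamma_{\theta,i}}\,d\lambda\ge\frac1R\,e^{-H(\pi_i|\gamma_{\theta,i})/2}\ge R^{-2}e^{-1/2}.$$

Equation 4 now gives $c_1D_i(\theta)\le2\log R+1/2$, which implies Equation 10.

There are at most $N^2$ pairs $(i,j)$, so step 1 fails with probability at most $\delta/4$. When it succeeds, Equations 3, 5 and 10 show that the final tables obey Equation 8 with $i=1$.

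*The estimate of $Z$.* Each term averaged in step 2 has mean $Z$ and second moment at most $MZ^2$. By Chebyshev's inequality, the second part of Equation 9 fails with probability at most $\delta/4$.

*The final generator.* The images of step 3 can be coupled with independent draws from $\pi$ so that all agree, except with probability $\delta/4$.

The tables $\phi$ achieve a value of at most $\log(RZ)$ in step 4. Hence none of the images lies in the set

$$\{w>2RZ\hat\gamma\}=\{\pi>2R\hat\gamma\}.$$

This is the positivity set of a linear combination of $\log w$, the constant $1$, and the indicators of the table entries. Such sets form a class of Vapnik–Chervonenkis dimension $V\le NQ+2$.

The $\varepsilon$-net theorem [7] states that $O(\kappa^{-1}(V\log(2/\kappa)+\log(1/\delta')))$ independent draws meet every set of the class having probability greater than $\kappa$, except with probability $\delta'$. Taking $\kappa=\kappa(\varepsilon)$ and $\delta'=\delta/4$ proves the first part of Equation 9.

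The four failure probabilities sum to at most $\delta$. The assertion about the corrected chain is Theorem 2 with $t=2R$.

*Running time.* All sample sizes and chain lengths are polynomial in the stated parameters. Steps 1(c) and 4 are convex programs in the table entries. Their objectives have Lipschitz constant at most $\sqrt N/\alpha$, on a set of diameter at most $\sqrt{NQ}/\alpha$. Projection onto that set splits into projections onto a box cut by one hyperplane. The projected subgradient method therefore reaches the required accuracy in polynomial time. Finally $1/\alpha\le M$, so the dependence on $\alpha$ is included. □

If $\gamma_\phi$ were known, the usual bound would give error $\varepsilon$ after $R\log(1/\varepsilon)$ steps. The learned generator matches this up to an absolute constant. The exponent $C$ affects only the learning time.

For a fixed number of gray levels and fixed $R$, the windows can be learned as well.

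**Theorem 4:** Fix $q,k,\alpha,R$, and let each $\lambda_j$ be uniform on $q$ values. Assume Equation 2 for a known order and unknown windows of size at most $k$. A pixel may belong to any number of windows. Then, with probability at least $1-\delta$ and in time $N^{k+O(1)}\log(1/\delta)$, one can find a generator $\gamma$ with

$$\int\frac{\pi^2}{\gamma}\,d\lambda\le M',$$

where $M'$ depends only on $q,k,\alpha,R$. Its corrected chain reaches error $\varepsilon$ in $O(M'\varepsilon^{-1}\log^2(2/\varepsilon))$ steps.

**Proof:** Put

$$K'=(q/\alpha)^{2k}R^2(4\log R+1),\qquad M'=R^4e^{8\alpha^{-2}(K'+1)}.$$

Run step 1 with $M'$ in place of $M$, and with $N^{k+2}$ in place of $N^2$ in the definition of $n$. In step 1(c), maximize over the window as well as the table. Each $\eta_j$ now depends on at most $2k$ pixels.

Replace Equation 10 by $\sum_{j\ge i}\max\eta_j\le K'$. Step 1(a) adds at most $1$ to this sum. Equation 6 holds for arbitrary windows, and $\chi_j\le8\alpha^{-2}\eta_j$. Together with Equation 3, these give Equation 8 with $M'$. A union bound over all candidate windows then gives Equation 11 as before.

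Relative entropy dominates the squared distance $\int(\sqrt p-\sqrt{p'})^2$. Apply the triangle inequality for this distance to $\phi_j$, $\pi(\cdot|x_{<j})$ and $\theta_j$. The chain rule for relative entropy then yields

$$\sum_{j\ge i}E_{\pi_i}\eta_j\le H(\pi_i|\gamma_{\phi,i})+H(\pi_i|\gamma_{\theta,i})\le4\log R+1.$$

Under $\gamma_{\phi,i}$, every pattern of at most $2k$ pixels has probability at least $(\alpha/q)^{2k}$. Under $\pi_i$ it has at least $R^{-2}$ times that probability. Hence $\sum_{j\ge i}\max\eta_j\le K'$, which closes the induction. The last assertion follows from Theorem 2. □

## 3 Application to Bayesian restoration of images

Let $g$ be an image observed in white Gaussian noise of standard deviation $\sigma$, with the true gray values scaled to $[0,1]$. At temperature $T$, the posterior is proportional to

$$\exp\Bigl(-\frac{\|x-g\|^2}{2\sigma^2T}-\frac{U_2(x)}T\Bigr),$$

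where $U_2$ is the prior energy.

### 3.1 Algorithm

Take $\lambda_j$ proportional to $\exp(-(a-g_j)^2/(2\sigma^2T))$ on $[0,1]$, and take $w=e^{-U_2/T}$. A table equal to $1$ then generates from the tempered likelihood, much as in [5]. Algorithm B starts from that generator and improves it. The cells are used only to store the generator. The energy is evaluated at real-valued images.

**Theorem 5:** Keep the assumptions on the order and the windows from Theorem 3. Suppose Equation 2 holds for conditional densities $\phi_j$ that obey Equation 1 and are $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\ge1$. They need not be constant on cells. Use $q=\lceil\Lambda N/\alpha\rceil$ equal intervals as cells. Then Theorem 3 holds with $eR$ in place of $R$. For fixed $k$ and $\alpha$, the learning time is polynomial in $N,\Lambda,R,1/\varepsilon$ and $1/\delta$.

**Proof:** Average $\phi_j$ with respect to $\lambda$ over each product of cells. The result is a table, and it differs from $\phi_j$ by at most $\Lambda/q\le\alpha/N$. Both functions are at least $\alpha$, so their ratio lies within a factor $1+1/N$ of one. The product of the $N$ ratios lies within a factor $e$ of one. □

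One family that meets the hypothesis for every $g$ is the following. Let $U_2/T$ be a sum of uniformly bounded, uniformly Lipschitz pair potentials on a known tree of bounded degree, such as a quadtree. Add any measurable term of oscillation at most $\log R$.

Without the added term, the posterior is causal when parents precede children. Each conditional density is proportional to the pair factor times the messages from the children. The logarithm of each message inherits the oscillation and Lipschitz bounds of its potential. The added term then gives Equation 2, and the algorithm need not be told how the energy splits. Theorem 5 itself is not restricted to trees.

### 3.2 Dependence on the generator

Correcting a known generator requires only an upper bound on $\pi/\gamma$, and generators are usually trained by minimizing relative entropy. Neither kind of accuracy is enough to make a generator findable.

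In this subsection $\lambda$ is uniform on $\{-1,1\}^N$. A *product generator* has empty windows and obeys Equation 1 with $\alpha=1/2$.

**Theorem 6:** Consider randomized algorithms that make at most $m$ evaluations of $w$ and must return a sample within $1/4$ of $\pi$. There is an absolute constant $c>0$ such that the following hold for large $N$.

1. Suppose $\pi$ is only promised to be within a factor $1.01$, above and below, of an equal mixture of two product generators. Then $m\ge e^{cN}$.
2. Suppose it is only promised that some product generator $\gamma$ obeys $\pi\le(1+e^{-cN})\gamma$, $H(\pi|\gamma)\le e^{-cN}$ and $H(\gamma|\pi)\le e^{-cN}$. Then $m\ge e^{cN}$.
3. Under Equation 2 with $2\le R\le2^N$, one needs $m+1\ge R/8$, even when $\gamma_\phi\equiv1$.

**Proof:** Each case uses a uniformly random $s\in\{-1,1\}^N$ and a weight $w_s$. Outside a set $E_s$, the weight equals a constant that does not depend on $s$.

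Suppose that $P_s(x\in E_s)\le p$ for every fixed $x$. A run of the algorithm agrees with its run on the constant weight until it queries a point of $E_s$. Its output therefore lies in $E_s$ with probability at most $(m+1)p$, averaged over $s$. It follows that

$$(m+1)p\ge\min_s\pi_s(E_s)-1/4.\tag{12}$$

Let $\gamma_s(x)=\prod_j(1+s_jx_j/2)$ and $B=(\sqrt{3/2}+\sqrt{1/2})/2<1$. The mean of $\sqrt{\gamma_s(x)}$, over either $s$ or $x$, is $B^N$. Hence

$$P_s(\gamma_s(x)>b)\le b^{-1/2}B^N,\qquad\int_{\gamma_s\le b}\gamma_s\,d\lambda\le\min(b,\;b^{1/2}B^N).$$

For part 1, take $E_s=\{\gamma_s>0.01\}$ and $w_s=1+\gamma_s1_{E_s}$. Then $(1+\gamma_s)/1.01\le w_s\le1+\gamma_s$, so the promise holds for the mixture $(1+\gamma_s)/2$. Also $p\le10B^N$ and $\pi_s(E_s)\ge0.45$. Apply Equation 12.

For part 2, take $b=B^N$ and $E_s=\{\gamma_s>b\}$. Let $w_s=\gamma_s$ on $E_s$ and $w_s=2^{-N}$ elsewhere. Then $w_s\le\gamma_s$ and $1-b\le Z\le1$, so that

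$$\pi_s\le\frac{\gamma_s}{1-b},\qquad H(\pi_s|\gamma_s)\le-\log(1-b),\qquad H(\gamma_s|\pi_s)\le bN\log2.$$

Here $p\le B^{N/2}$ and $\pi_s(E_s)\ge1-b$. Apply Equation 12.

For part 3, put $r=\lfloor\log_2R\rfloor$. Let $E_s$ be the set on which $x$ and $s$ agree in the first $r$ pixels, and let $w_s=1+2^r1_{E_s}$. Then $1/2\le\pi_s\le R$, $p=2^{-r}$ and $\pi_s(E_s)\ge1/2$. Apply Equation 12 once more. □

A mixture of two generators is a generator with one hidden bit, so Theorem 3 does not extend to hidden variables. Part 2 shows the role of the lower bound in Equation 2. It makes the energy informative about the generator even at improbable images, which is where Algorithm B begins.

### 3.3 Comparison with pixelwise relaxation

The hypothesis of Theorem 3 does not imply that ordinary relaxation is fast. The example below uses noisy majority circuits of the kind studied in [23][20].

**Theorem 7:** There are absolute constants $k$ and $c>0$ with the following property. For infinitely many $N$, there is a binary causal generator $\pi$ with window parameter $k$ and $\alpha=1/50$. Any sequence of Markov moves that preserve $\pi$, each changing fewer than $\sqrt N/4$ pixels, needs at least $e^{c\sqrt N}$ moves to come within $1/4$ of $\pi$ from the worst start.

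**Proof:** Use bounded-degree expanders [17] in the following form. There are absolute constants $d$ and $n_0$, with $n_0$ a power of two, such that for every power of two $n\ge n_0$ some average $W$ of $d$ permutation matrices has norm at most $1/200$ on vectors of mean zero. Let $y\in\{-1,1\}^n$ have mean $\bar y$. By Chebyshev's inequality, at least 99 percent of the entries of $Wy$ are within $0.05$ of $\bar y$.

A *noisy sign* of a number is its sign, with ties broken by a fair coin, reversed with probability $1/100$. Call a layer of pixels *decided* if its mean has absolute value at least $0.9$.

Consider a layer of $n$ independent noisy signs in which at least 98 percent of the arguments have the same strict sign. Its expected mean is at least $0.94$ in that direction. By Hoeffding's inequality it is decided with that sign, except with probability $e^{-c'n}$.

An *amplifier* starts with $n_0$ fair pixels. It repeatedly doubles its current layer $z$ by taking two noisy signs of each entry of $Wz$, until the layer has size $n$. It uses at most $2n$ pixels. For each sign, its last layer is decided with that sign with probability at least

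$$c_0=2^{-n_0}\prod_{r\ge1}\bigl(1-e^{-c'2^rn_0}\bigr)>0.$$

Take $n$ independent amplifiers, with last layers $z^1,\dots,z^n$. Let $y^0$ consist of $n$ fair pixels. For $1\le t\le n$, let $y^t$ consist of noisy signs of the entries of

$$2Wy^{t-1}+Wz^t.$$

This defines a causal generator with $k=2d$, $\alpha=1/50$ and $N\le4n^2$.

If $y^{t-1}$ is decided, at least 99 percent of these entries have its sign, whatever $z^t$ is. If it is undecided, let $s$ be the sign of its mean, taking $s=1$ at zero. With probability at least $c_0$, the layer $z^t$ is decided with sign $s$, and then at least 98 percent of the entries have sign $s$. The probability $u_t$ that $y^t$ is undecided therefore obeys

$$u_t\le(1-c_0)u_{t-1}+e^{-c'n}.$$

Thus $u_n\le e^{-c''n}$ for large $n$. By symmetry, each decided sign of $y^n$ has probability $(1-u_n)/2$.

Start the relaxation from $\pi$ conditioned on $y^n$ being decided and positive. This law is at most $3\pi$, and every move preserves that bound. A move changes the mean of $y^n$ by less than $1$, so the chain must visit an undecided state before it reaches a decided negative one. Within $m$ moves this has probability at most $3mu_n$.

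For $m\le1/(100u_n)$ and large $n$, the distance from $\pi$ therefore exceeds $1/4$. By convexity, the same holds for some deterministic start. □

Theorem 7 applies to every single-pixel generator run at fixed temperature, including the Gibbs sampler. Algorithm B samples the same distribution in polynomial time without being told the tables. It also does so after any bounded change of the energy.

## 4 Conclusion

For causal generators with a known order, bounded windows of bounded overlap, and conditional densities bounded above and below, a two-sided approximation to the Gibbs distribution can be put to use without being known. The energy alone yields, in polynomial time, a generator that samples about as fast. For this class, that answers the question left at the end of [5].

Three questions remain open. It is not known whether the order of the pixels can also be learned. It is not known whether the exponent of $R$ in the learning time can be made independent of $k$ and $\alpha$. Finally, the proof does not give a polynomial bound for windows of logarithmic size, which would bring many more lattice posteriors within reach.

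## References

[1] K. Abend, T. Harley, and L. Kanal. Classification of binary random patterns. *IEEE Trans. Information Theory*, 11, 1965.

[2] M. S. Albergo, G. Kanwar, and P. E. Shanahan. Flow-based generative models for Markov chain Monte Carlo in lattice field theory. *Physical Review D*, 100, 2019.

[3] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *ACM Symposium on Theory of Computing*, 1991.

[4] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems 16*, 2003.

[5] G. L. Bilbro. Fast stochastic restoration of gray level images. Technical Report TR-90/15, Center for Communications and Signal Processing, North Carolina State University, 1990.

[6] G. L. Bilbro, M. B. Steer, R. J. Trew, C.-R. Chang, and S. G. Skaggs. Extraction of the parameters of equivalent circuits of microwave transistors using tree annealing. *IEEE Trans. Microwave Theory and Techniques*, 38, 1990.

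[7] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36, 1989.

[8] J. Brofos, M. Gabrié, M. Brubaker, and R. Lederman. Adaptation of the independent Metropolis–Hastings sampler with normalizing flow proposals. In *AISTATS*, 2022.

[9] S. Ciarella, J. Trinquier, M. Weigt, and F. Zamponi. Machine-learning-assisted Monte Carlo fails at sampling computationally hard problems. *Machine Learning: Science and Technology*, 4, 2023.

[10] S. Dasgupta. The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29, 1997.

[11] L. M. Del Bono, F. Ricci-Tersenghi, and F. Zamponi. On the performance of machine-learning-assisted Monte Carlo in sampling from simple statistical physics models. Preprint, 2025.

[12] S. S. Du, S. M. Kakade, R. Wang, and L. F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

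[13] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20, 1992.

[14] W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 57, 1970.

[15] J. Heng, A. N. Bishop, G. Deligiannidis, and A. Doucet. Controlled sequential Monte Carlo. *Annals of Statistics*, 48, 2020.

[16] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

[17] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43, 2006.

[18] R. Impagliazzo and A. Wigderson. Randomness vs time: derandomization under a uniform assumption. *Journal of Computer and System Sciences*, 63, 2001.

[19] S. Kakutani. On equivalence of infinite product measures. *Annals of Mathematics*, 49, 1948.

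[20] A. Makur, E. Mossel, and Y. Polyanskiy. Broadcasting on random directed acyclic graphs. *IEEE Trans. Information Theory*, 66, 2020.

[21] B. McNaughton, M. V. Milošević, A. Perali, and S. Pilati. Boosting Monte Carlo simulations of spin glasses using autoregressive neural networks. *Physical Review E*, 101, 2020.

[22] K. L. Mengersen and R. L. Tweedie. Rates of convergence of the Hastings and Metropolis algorithms. *Annals of Statistics*, 24, 1996.

[23] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*. Princeton University Press, 1956.

[24] A. Risteski and T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752, 2026.

[25] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*, 82, 1989.

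[26] D. Wu, L. Wang, and P. Zhang. Solving statistical mechanics using variational autoregressive networks. *Physical Review Letters*, 122, 2019.
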